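# The Data Cost of Exact Minibatch MCMC Is Set by the Observable Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

TunaMH makes one exact Metropolis-Hastings (MH) decision with an optimal batch size. We ask how much data an exact sampler of any design must read to produce one effective sample. The worst-case answer, up to universal constants, is $V+CD$. Here $V$ is the largest posterior variance of a function that is 1-Lipschitz for the metric induced by the minibatch noise, $C$ is the total Lipschitz constant of the energies, and $D$ is the mean distance between two posterior draws. The result needs no smoothness, convexity or functional inequality. It holds on any Polish metric space, except that the lower bound $CD$ needs a metric of negative type, such as Euclidean or Hamming distance. Methods that spend each data point on one energy difference can be worse by a factor of the dimension. The gain comes from reusing data. We prove that, for any MH chain with bounded energy differences, one Poisson minibatch of size $n$ is worth $\Omega(n/\Lambda)$ full-batch steps, where $\Lambda$ is the top eigenvalue of the noise across proposals.

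## 1 Introduction

Given $N$ observations and a prior $\mu$, a Bayesian posterior has the form

$$\pi(d\theta)\propto \exp\Big(-\sum_{i=1}^N U_i(\theta)\Big)\,\mu(d\theta).$$

Every step of standard MH touches all $N$ terms. Minibatch methods use a subsample, and are called *exact* if $\pi$ remains stationary.

Zhang, Cooper and De Sa [1] assume $|U_i(\theta)-U_i(\theta')|\le c_iM(\theta,\theta')$ with $\sum_i c_i=C$. Their method, TunaMH, retains a constant fraction of the MH spectral gap with $O(C^2M^2+CM)$ data points per decision. They prove that no stateless acceptance test does better, and ask whether methods that keep state could.

A user, however, pays per effective sample. A sampler might be non-reversible, compare many states at once, or keep one minibatch for many decisions. A lower bound for one decision says little about such designs. This paper therefore asks: *how much data does exact sampling itself require?*

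Let $\varrho(\theta,\theta')^2$ be the second moment of a one-point estimate of the energy difference. Comparing two typical posterior draws takes about $W=\frac12\mathbf E\varrho^2$ data points. We show that the cost of sampling is governed by a smaller quantity,

$$V=\sup\{\operatorname{Var}_\pi f:\ |f(\theta)-f(\theta')|\le\varrho(\theta,\theta')\}.$$

By concentration of measure, $V$ can be as small as $W/d$ in dimension $d$. A minibatch that is far too small to rank two posterior draws can thus drive an exact chain that decorrelates in a constant number of steps. Our contributions are as follows.

- Exact samplers that use each data point for one energy difference can need $\Omega(W)$ reads per effective sample, whatever their proposals (Section 2.1).
- EchoMH runs many MH steps on one minibatch and stays exact. We compare it with full-batch MH for every test function (Section 3).
- The optimal cost over all exact samplers is $\Theta(V+CD)$. Neither bias nor unlimited memory removes the term $V$ (Section 4).
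- Two examples, one continuous and one discrete, show savings of order $d$ (Section 5).

## 2 Preliminaries and Limits of Prior Minibatch Methods

Let $(\Theta,M)$ be a Polish metric space. As in TunaMH, draw index $i$ with probability $c_i/C$ and set $u=(C/c_i)U_i$. Write $P$ for the law of the drawn data point. The total energy is then $U=\mathbf E_Pu$. We allow any law $P$, and call $(\mu,P)$ a *problem* when its posterior $\pi_P\propto e^{-U}\mu$ is normalizable.

**Assumption 1.** Almost surely, $|u(\theta)-u(\theta')|\le C\,M(\theta,\theta')$ for all $\theta,\theta'$.

**Definition 1.** A *move* is a randomized procedure taking $\theta$ to $\theta'$. It knows $\mu$, $C$, $M$ and its tuning parameters. It may adaptively *read* independent draws from $P$, each of which reveals the function $u$. Let $B$ be the number of reads. Expectations are taken with $\theta\sim\pi_P$.

- A move is *exact* if it preserves $\pi_P$ for every problem $(\mu,P)$ satisfying Assumption 1.
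- It *decorrelates* a problem if $|\operatorname{Corr}(f(\theta),g(\theta'))|\le\frac12$ for all nonconstant $f,g\in L^2(\pi_P)$.

Running a lazy reversible chain with gap $\gamma$ for $\lceil1/\gamma\rceil$ steps gives a decorrelating move. So $\mathbf E[B]$ for such a move measures data per effective sample. Any stretch of a non-reversible chain is also a move. So is any stretch of a chain whose auxiliary variables, such as momenta, have a stationary law independent of $\theta$ and of the data.

We count reads, not evaluations of data already in memory. A move is not told $N$, so our lower bounds concern the large-$N$ regime, as does the proof in [1]. With unlimited memory and direct access to the indices, $N$ reads always suffice.

The *noise metric* of a problem is $\varrho_P(\theta,\theta')=\|u(\theta)-u(\theta')\|_{L^2(P)}$. It is a pseudometric, and $\varrho_P\le CM$. For a distribution $\pi$ and a pseudometric $\varrho\le CM$, define

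$$V=\sup_{f\ 1\text{-Lipschitz for }\varrho}\operatorname{Var}_\pi f,\qquad W=\tfrac12\iint\varrho^2\,d\pi\,d\pi,\qquad D=\iint M\,d\pi\,d\pi .$$

Always $V\le W$. We call $V$ the *observable variance*. It is the spread constant of Alon, Boppana and Spencer [2], a relative of Gromov's observable diameter [3].

### 2.1 The Importance of Reusing Data

Call a move *single-use* if it names two states before each read and sees only the difference of $u$ at those states. Any run of TunaMH is single-use.

**Theorem 1.** *Let $\pi$ be any distribution. Let $F:\Theta\to\mathbb R^k$ be bounded, with $\sqrt k\,|F(\theta)-F(\theta')|\le CM(\theta,\theta')$. There is a problem with posterior $\pi$ and noise metric $|F(\theta)-F(\theta')|$ on which every exact, decorrelating, single-use move has $\mathbf E[B]\ge W/4$.*

The proof is in Appendix A. Better proposals, lifting and sequential tests cannot get below this bound.

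### 2.2 Existing Methods and Bounds

**TunaMH, Scalable MH and MH with Scalable Subsampling** [1, 4, 5] draw fresh data for each decision. The last two add control variates. A control variate can be absorbed into $\mu$, and our results then apply to the residual energies.

**PoissonMH** [6] introduced the augmentation that we use. Yuan and Wang [7] place it in a general auxiliary-variable framework and add gradient-based proposals. The augmentation is not new here. What is new is the bound on how long one batch can be used, and its optimality.

**Persistent minibatches** appear in FlyMC [8] and block pseudo-marginal methods [9]. In optimization the idea is called data echoing [10]. We know of no earlier guarantee like Theorem 2 for them.

**Stochastic-oracle samplers** [11, 12] reach high accuracy on $\mathbb R^d$ under convexity or a functional inequality. They are not exact. Their costs involve a Lipschitz constant or the full norm of the gradient noise. They count evaluations, which is stricter than counting reads.

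**Lower bounds** are known for one decision [1], and for regular statistical models with a fixed number of control variates [13]. Ours hold for every posterior and come with matching upper bounds.

## 3 EchoMH: Many Exact Steps from One Minibatch

Fix a ball $\Omega=\{\theta:M(\theta,z)\le R\}$ and a batch parameter $n\ge2CR$. For $\theta\in\Omega$ define

$$\lambda_\theta(u)=n+u(z)-u(\theta)\in[n/2,\,3n/2].$$

> **Algorithm 1 (one iteration of EchoMH).** Given: state $\theta$, proposal $q$, parameters $z,R,n,T$.
>
> 1. If $\theta\notin\Omega$, return $\theta$.
> 2. Read $B\sim\mathrm{Poisson}(3n/2)$ data points. Keep each with probability $\lambda_\theta(u)/(3n/2)$, and call the result $s$.
> 3. Form the minibatch posterior $\pi_s(d\vartheta)\propto\mathbf 1_\Omega(\vartheta)\prod_{u\in s}\lambda_\vartheta(u)\,\mu(d\vartheta)$.
> 4. From $\theta$, run MH with target $\pi_s$ and proposal $q$. The number of steps is geometric on $\{0,1,\dots\}$ with mean $T$. Return the final state.
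>
> For $T=\infty$, step 4 returns a draw from $\pi_s$.

Given $\theta$, the batch $s$ is a Poisson process with intensity $\lambda_\theta\,dP$. Call its law $Q_\theta$. Its density with respect to the Poisson process of intensity $nP$ is

$$Q_\theta(s)=e^{U(\theta)-U(z)}\prod_{u\in s}\frac{\lambda_\theta(u)}{n}. \tag{1}$$

The factor $e^{U(\theta)}$ cancels the likelihood, so $\pi_s$ is the conditional law of $\theta$ given $s$. EchoMH draws $s$ given $\theta$ and then applies a $\pi_s$-reversible kernel. It is therefore exact and reversible for every $T$.

To state its efficiency, take $\Omega=\Theta$. Suppose that every proposed pair satisfies $CM(\theta,\theta')\le L$ and $\varrho_P(\theta,\theta')^2\le v$. Let $\Lambda>0$ satisfy

$$\int\Big(\mathbf E_P\big[a\cdot(u(\theta')-u(\theta))\big]\Big)^2q(d\theta'|\theta)\le\Lambda\quad\text{for all }\theta\text{ and all }\|a\|_{L^2(P)}\le1. \tag{2}$$

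One can always take $\Lambda=v$. When different proposals probe different directions of the noise, $\Lambda$ can be of order $v/d$.

**Theorem 2.** *Let $n\ge\max\{2CR,\ v,\ 4L\sqrt{v/\Lambda}\}$ and $T\le n/(2\Lambda)$. Let $K$ be the EchoMH kernel. Let $K_{\rm MH}$ be the full-batch MH kernel with the same proposal, and $\gamma$ its spectral gap. Then, as operators on $L^2(\pi)$,*

$$0\preceq K\preceq\Big(I+\tfrac{T}{12}(I-K_{\rm MH})\Big)^{-1}.$$

*In particular, the gap of $K$ satisfies $\bar\gamma\ge T\gamma/(12+T\gamma)$. For $T=n/(2\Lambda)$,*

$$\mathbf E[B]/\bar\gamma\le 36\Lambda/\gamma+3n/2 .$$

The proof is in Appendix C. The upper operator is full-batch MH run for a geometric number of steps with mean $T/12$. So EchoMH loses at most a factor 12 in steps while reading $3\Lambda$ new points per step. The radius $R$ is paid for once per effective sample.

This answers the question of [1] when cost means reads. Keeping the batch replaces $C^2M^2$ per step by $\Lambda$. The lower bound in [1] counts evaluations, and EchoMH does not reduce those.

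## 4 Optimal Exact Minibatch MCMC

We now optimize over all exact samplers. Fix $\pi$ and a pseudometric $\varrho\le CM$ with $V<\infty$ and $0<D<\infty$. Let $\mathcal C$ be the class of problems that satisfy Assumption 1, have posterior $\pi$, and have $\varrho_P\le\varrho$.

The metric $M$ has *negative type* if $M(\theta,\theta')=\|\Phi(\theta)-\Phi(\theta')\|^2$ for some map $\Phi$ into a Hilbert space. Examples include Euclidean, $\ell_1$, Hamming and tree metrics.

**Theorem 3.**

*(a) On every problem in $\mathcal C$, EchoMH with $T=\infty$ satisfies, for all bounded $f$,*

$$0\le\operatorname{Cov}(f(\theta),f(\theta'))\le\Big(\frac{96V}{n}+144\,\pi(\Omega^c)\Big)\|f\|_\infty^2 .$$

*(b) For each prior $\mu$ there is an exact move that decorrelates every $(\mu,P)\in\mathcal C$ with $\mathbf E[B]\le K_0(V+CD)$. The constant $K_0$ is universal.*

*(c) There is a problem in $\mathcal C$ on which every exact decorrelating move has $\mathbf E[B]\ge V/8$. If $M$ has negative type, every such move also has $\mathbf E[B]\ge CD/2$.*

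Parts (a) and (b) are proved in Appendix D, and part (c) in Appendix A. For metrics of negative type, the optimal cost is therefore

$$\boxed{\ \Theta(V+CD)\ \text{ reads per effective sample.}\ }$$

This has the shape of the TunaMH bound $C^2M^2+CM$, but the two terms now measure different things. The linear term charges for the full distance travelled. The quadratic term charges only for what one real-valued Lipschitz function can detect.

Here is the reason. The batch $s$ is a noisy measurement of $\theta$, with resolution $\sqrt n$ in the metric $\varrho$. The chain fails to cross a cut only if $s$ reveals which side $\theta$ is on. A large matching of nearby points across the cut rules this out. The matching may depend on the cut, and the algorithm never has to find it. An MH chain, by contrast, must commit to one proposal for all cuts.

Part (a) requires only a ball and a batch size. A spectral gap also requires escaping from rare, isolated regions. For this, part (b) mixes in TunaMH steps whose proposal is tuned to $\pi$. Part (b) is thus an existence result, and it does not bound the computation needed to sample $\pi_s$. The lower bound (c) holds even for moves with such tuning.

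Under a transport inequality, no tuned proposal is needed and any starting point works.

**Proposition 4.** *Let $\Omega=\Theta\subset\mathbb R^d$, let $M$ be Euclidean, and let $\varrho_P\le\sigma M$. Suppose $W_2^2(\nu,\pi)\le\frac2\alpha\mathrm{KL}(\nu\|\pi)$ for all $\nu$, where $W_2$ is the Wasserstein distance. If $n\ge\max\{2CR,8\sigma^2/\alpha\}$ and $T=\infty$, then from any start, $t\ge1$ iterations give $\mathrm{KL}\le2^{1-t}\alpha R^2$.*

A log-Sobolev inequality with constant $\alpha$ implies the hypothesis [14]. The bound parallels the analysis of the proximal sampler [15], with the minibatch in place of Gaussian noise.

Finally, the term $V$ is not caused by exactness or by limited memory.

**Proposition 5.** *Let $f$ be bounded and 1-Lipschitz for $\varrho$, with $v_f=\operatorname{Var}_\pi f>0$. For all large $b$ there are two problems with prior $\pi$ and noise metric at most $\varrho$ such that every algorithm using $b$ reads estimates the posterior mean of $f$ with mean squared error at least $v_f^2/(32b)$ on one of them. Their posteriors converge to $\pi$ as $b\to\infty$.*

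An average of $m$ independent draws has error about $v_f/m$. So every method needs $\Omega(V)$ reads per effective sample, including biased, adaptive and pseudo-marginal methods. In this worst-case sense, the price of exactness is at most the additive term $CD$. Both propositions are proved in Appendix E.

## 5 Examples

### 5.1 A Continuous Model

Take $\pi$ uniform on $[-1,1]^d$, $M$ Euclidean, $F(\theta)=\sigma\theta$ and $C=\sigma\sqrt d$. Then $W=\sigma^2d/3$. The Poincaré inequality on the cube gives $V\le\sigma^2/2$, and $CD\le\sigma d$.

On the problem of Theorem 1, every single-use method needs $\Omega(\sigma^2d)$ reads. Theorem 3 gives $O(\sigma^2+\sigma d)$. For $\sigma\ge d$ the separation is a factor $\Omega(d)$. The cube satisfies a dimension-free log-Sobolev inequality, so Proposition 4 also applies with this batch size.

### 5.2 Regression with Binary Weights

Let $\Theta=\{\pm1\}^d$ with Hamming distance, and let $q$ flip a uniformly chosen coordinate. A data point has covariates $x\in\{\pm d^{-1/2}\}^d$ and a loss $\phi$ with $|\phi'|,|\phi''|\le1$. Set $u(\theta)=\frac12L\sqrt d\,\phi(x\cdot\theta)$, and assume $\mathbf E[xx^\top]\preceq(\kappa/d)I$ for a constant $\kappa\ge1$.

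We may take $C=L$, $v=L^2$ and $R=d$. Flipping coordinate $j$ changes $u$ by $-L\sqrt d\,\phi'\,\theta_jx_j$, up to an error of at most $L/\sqrt d$. Since $|\mathbf E[a\phi'x]|^2\le\kappa/d$, condition (2) holds with $\Lambda=2(\kappa+1)L^2/d$. So $n=\max\{2Ld,L^2\}$ is admissible. Testing with a single coordinate shows $\gamma\le2/d$.

Theorem 2 then gives $O((L^2/d+L)/\gamma)$ reads per effective sample. The TunaMH guarantee is $O((L^2+L)/\gamma)$.

Here the saving extends to arithmetic. A fresh point costs $O(d)$ operations, while a point with cached $x\cdot\theta$ costs $O(1)$ per flip. For $L\ge d$, EchoMH uses $O(L^2/\gamma)$ operations per effective sample, against $O(dL^2/\gamma)$ for TunaMH.

## 6 Conclusion and Future Work

The data needed for exact sampling is determined by two geometric features of the posterior: its observable variance in the noise metric, and its mean diameter. Reaching this cost can require reusing data. Three questions remain open:

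- What replaces $CD$ for metrics that are not of negative type?
- Can the tuned proposal in Theorem 3(b) be avoided?
- What is the optimal cost for an individual dataset, as opposed to the worst one with a given posterior and noise bound?

## References

[1] R. Zhang, A. F. Cooper, C. De Sa. Asymptotically optimal exact minibatch Metropolis-Hastings. NeurIPS 2020.

[2] N. Alon, R. Boppana, J. Spencer. An asymptotic isoperimetric inequality. *GAFA*, 1998.

[3] M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces*. 1999.

[4] R. Cornish, P. Vanetti, A. Bouchard-Côté, G. Deligiannidis, A. Doucet. Scalable Metropolis-Hastings for exact Bayesian inference with large datasets. ICML 2019.

[5] E. Prado, C. Nemeth, C. Sherlock. Metropolis-Hastings with scalable subsampling. arXiv:2407.19602.

[6] R. Zhang, C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. NeurIPS 2019.

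[7] W. Yuan, G. Wang. Markov chain Monte Carlo without evaluating the target: an auxiliary variable approach. arXiv:2406.05242.

[8] D. Maclaurin, R. Adams. Firefly Monte Carlo. UAI 2014.

[9] M. Quiroz, M.-N. Tran, M. Villani, R. Kohn, K.-D. Dang. The block-Poisson estimator for optimally tuned exact subsampling MCMC. arXiv:1603.08232.

[10] D. Choi, A. Passos, C. Shallue, G. Dahl. Faster neural network training with data echoing. 2019.

[11] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT 2022.

[12] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

[13] J. Johndrow, N. Pillai, A. Smith. No free lunch for approximate MCMC. arXiv:2010.12514.

[14] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

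[15] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT 2022.

[16] J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.*, 1947.

[17] N. Grunewald, F. Otto, C. Villani, M. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. IHP Probab. Stat.*, 2009.

[18] G. Last, M. Penrose. *Lectures on the Poisson Process*. 2017.

[19] C. Villani. *Optimal Transport: Old and New*. 2009.

[20] S. Olesker-Taylor, L. Zanetti. Geometric bounds on the fastest mixing Markov chain. ITCS 2022.

[21] H. Kellerer. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete*, 1984.

[22] G. Lawler, A. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. AMS*, 1988.

## A Proofs of Theorem 1 and Theorem 3(c)

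Both bounds come from perturbing the stationarity equation, in the spirit of the sequential Cramér-Rao inequality [16]. We may assume $\mathbf E[B]<\infty$.

**Lemma 6.** *Let $a$ be a bounded function of the data point, and $g$ a bounded function on $\Theta$. Suppose that for all small $\epsilon>0$ there is a law $P_\epsilon\ge(1+\epsilon a)P$ that satisfies Assumption 1 and has energy $U+\epsilon g$. Run an exact move on $(\mu,P)$, and let $S$ be the sum of $a$ over its reads. Then*

$$\mathbf E[S\mid\theta']\le\mathbf E[g(\theta)-g(\theta')\mid\theta'].$$

*Proof.* Let $r_\epsilon=d\pi_{P_\epsilon}/d\pi_P$. Uniformly on $\Theta$, we have $r_\epsilon=1-\epsilon(g-\pi_Pg)+O(\epsilon^2)$. Let $a_1,\dots,a_B$ be the values of $a$ at the reads. For bounded $\varphi\ge0$, exactness under $P$ and under $P_\epsilon$ gives

$$\mathbf E[r_\epsilon(\theta')\varphi(\theta')]=\pi_{P_\epsilon}\varphi\ \ge\ \mathbf E\Big[r_\epsilon(\theta)\,\varphi(\theta')\prod_{t\le B}(1+\epsilon a_t)\Big].$$

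For $\epsilon\|a\|_\infty\le\frac12$, the product is at least

$$1+\sum_t\log(1+\epsilon a_t)\ \ge\ 1+\epsilon S-\epsilon^2\|a\|_\infty^2B.$$

Comparing terms of order $\epsilon$ gives $\mathbf E[\varphi(\theta')(g(\theta)-g(\theta')-S)]\ge0$. ∎

If $\mathbf E_Pa=0$ and $g=\mathbf E_P[au]$ is bounded, the lemma applies to both $a$ and $-a$, so equality holds. Center $g$ under $\pi_P$. For a decorrelating move we obtain

$$-\mathbf E[S\,g(\theta')]=\operatorname{Var}g-\operatorname{Cov}(g(\theta),g(\theta'))\ge\tfrac12\operatorname{Var}g. \tag{3}$$

**Proof of Theorem 1.** Center $F$ under $\pi$. Take $\mu=\pi$ and $u=\langle\zeta,F\rangle$, with $\zeta$ uniform on the sphere of radius $\sqrt k$. Assumption 1 holds, the posterior is $\pi$, and the noise metric is $|F(\theta)-F(\theta')|$. Thus $W=\mathbf E_\pi|F|^2$.

Apply (3) with $a=\zeta_j$, for which $g=F_j$, and sum over $j$:

$$-\mathbf E\Big\langle\sum_{t\le B}\zeta^{(t)},F(\theta')\Big\rangle\ge W/2 .$$

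A single-use move sees $\zeta^{(t)}$ only through $\langle\zeta^{(t)},e_t\rangle$, where the unit vector $e_t$ is chosen before the read. By symmetry, the part of $\zeta^{(t)}$ orthogonal to $e_t$ has mean zero given $\theta$, the internal randomness and all these projections. We may therefore replace the sum by $S'=\sum_{t\le B}\langle\zeta^{(t)},e_t\rangle e_t$.

This is a stopped martingale whose increments have conditional second moment 1. Hence $\mathbf E|S'|^2=\mathbf E[B]$. Cauchy-Schwarz gives $\sqrt{\mathbf E[B]\,W}\ge W/2$. ∎

**Proof of Theorem 3(c).** By truncation, choose a bounded, centered $f$ that is 1-Lipschitz for $\varrho$ and has $\operatorname{Var}_\pi f\ge V/2$. Take $\mu=\pi$ and $u=\xi f$, with $\xi$ a uniform sign. This problem is in $\mathcal C$.

*Quadratic term.* Use $a=\xi$, so that $g=f$. Wald's identity gives $\mathbf E S^2=\mathbf E[B]$. Then (3) and Cauchy-Schwarz give $\mathbf E[B]\ge\frac14\operatorname{Var}f\ge V/8$.

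*Linear term.* For $y\in\Theta$ and $k\in\mathbb N$, let $g=-C\min\{M(\cdot,y),k\}$. Let $P_\epsilon$ return the function $g$ with probability $\epsilon$, and a draw from $P$ otherwise. Its energy is $\epsilon g$, so Lemma 6 applies with $a\equiv-1$ and $S=-B$. By the triangle inequality, almost surely,

$$\mathbf E[B\mid\theta']\ \ge\ C\,\mathbf E[\min\{M(\theta,\theta'),k\}\mid\theta']-2CM(\theta',y).$$

Take the supremum over $k$ and over $y$ in a countable dense set. This gives $\mathbf E[B]\ge C\,\mathbf EM(\theta,\theta')$.

If $M$ has negative type, center $\Phi$, so that $D=2\mathbf E\|\Phi\|^2$. Decorrelation, applied to each coordinate of $\Phi$, gives

$$\mathbf EM(\theta,\theta')=2\mathbf E\|\Phi\|^2-2\mathbf E\langle\Phi(\theta),\Phi(\theta')\rangle\ge D/2. \qquad∎$$

## B Overlap of Minibatch Laws

Write $\mathrm H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. This quantity is jointly convex and at most 2.

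**Lemma 7.** *Let $Q,Q'$ be Poisson processes with intensities $\lambda\,dP$ and $\lambda'dP$. Suppose $\lambda,\lambda'\ge n/2$ and $\mathbf E_P(\lambda-\lambda')^2\le r^2$. Then*

$$\mathrm H^2(Q,Q')\le\frac{r^2}{2n},\qquad\mathrm{KL}(Q\|Q')\le\frac{2r^2}{n}.$$

*If $r^2\le n$, then $\int\frac{QQ'}{Q+Q'}\ge\frac14$.*

*Proof.* The standard formulas for Poisson processes are

$$\mathrm H^2=2-2\exp\big(-\tfrac12\mathbf E_P(\sqrt\lambda-\sqrt{\lambda'})^2\big),\qquad \mathrm{KL}=\mathbf E_P\big[\lambda\log(\lambda/\lambda')-\lambda+\lambda'\big].$$

The first is at most $\mathbf E_P[(\lambda-\lambda')^2/(\sqrt\lambda+\sqrt{\lambda'})^2]\le r^2/(2n)$. The second is at most $\mathbf E_P[(\lambda-\lambda')^2/\lambda']\le2r^2/n$. Finally,

$$\int\frac{QQ'}{Q+Q'}=\frac12-\frac14\int\frac{(Q-Q')^2}{Q+Q'}\ge\frac12-\frac12\mathrm H^2 . \qquad∎$$

## C Proof of Theorem 2

We split a function of $(\theta,s)$ into its conditional mean and a fluctuation, as in two-scale criteria for functional inequalities [17]. The key step shows that one fluctuation cannot correlate with many proposals at once.

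**Notation.** Let $\Pi(d\theta,ds)=\pi(d\theta)Q_\theta(ds)$. Let $K_{\rm in}$ be one inner MH step, acting on $L^2(\Pi)$. Write $\mathcal E_{\rm in}$ and $\mathcal E_{\rm MH}$ for the Dirichlet forms of $K_{\rm in}$ and $K_{\rm MH}$.

Let $J$ be the minimum of the measure $\pi(d\theta)q(d\theta'|\theta)$ and its transpose. Then $\mathcal E_{\rm MH}(f)=\frac12\int(f(\theta)-f(\theta'))^2dJ$. Put

$$\psi_{\theta\theta'}=\frac{Q_{\theta'}}{Q_\theta+Q_{\theta'}},\qquad m_{\theta\theta'}=\psi_{\theta\theta'}\,Q_\theta .$$

The measure $m_{\theta\theta'}$ is symmetric in $\theta,\theta'$ and is at most $\min(Q_\theta,Q_{\theta'})$. By Lemma 7 its mass is at least $\frac14$ for every proposed pair. Since $\min(ab,a'b')\ge\min(a,a')\min(b,b')$,

$$\mathcal E_{\rm in}(g)\ge\tfrac12\iint\big(g(\theta,s)-g(\theta',s)\big)^2\,m_{\theta\theta'}(ds)\,dJ. \tag{4}$$

**Step 1: a variance bound.** Fix $\theta$, and a function $b$ with $\int b^2\,q(d\theta'|\theta)\le1$. Let $\Psi(s)=\int b(\theta')\psi_{\theta\theta'}(s)\,q(d\theta'|\theta)$. We claim

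$$\operatorname{Var}_{Q_\theta}\Psi\le\frac{\Lambda}{2n}. \tag{5}$$

The Poincaré inequality for Poisson processes [18, Theorem 18.7] states that

$$\operatorname{Var}_{Q_\theta}\Psi\le\mathbf E_{Q_\theta}\int\big(\Psi(s+\delta_u)-\Psi(s)\big)^2\lambda_\theta(u)\,P(du).$$

Write $\Delta=u(\theta)-u(\theta')$ and $x=\Delta/\lambda_\theta(u)$. By (1), adding $u$ to $s$ multiplies $Q_{\theta'}/Q_\theta$ by $1+x$, which is at least $\frac13$. So $\psi=\psi_{\theta\theta'}(s)$ changes by

$$\frac{\psi(1-\psi)x}{1+\psi x}=wx+e,\qquad w=\psi(1-\psi)\le\tfrac14,\qquad |e|=\frac{\psi^2(1-\psi)x^2}{1+\psi x}\le\frac{x^2}2 .$$

Using $\lambda_\theta\ge n/2$ and Cauchy-Schwarz for the term in $e$,

$$\big(\Psi(s+\delta_u)-\Psi(s)\big)^2\lambda_\theta(u)\le\frac4n\Big(\int bw\Delta\,dq\Big)^2+\frac4{n^3}\int\Delta^4dq .$$

The weight $w$ depends on $s$ and $\theta'$, but not on $u$. The adjoint form of (2) therefore gives $\mathbf E_P(\int bw\Delta\,dq)^2\le\Lambda/16$. Also $\mathbf E_P\Delta^4\le L^2v$. Hence the variance is at most $\Lambda/(4n)+4L^2v/n^3$. Since $n^2\ge16L^2v/\Lambda$, this proves (5).

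**Step 2: comparing Dirichlet forms.** For $g\in L^2(\Pi)$, let $\bar g(\theta)=\int g(\theta,s)Q_\theta(ds)$ and $\tilde g=g-\bar g$. Define

$$c(\theta,\theta')=\int\tilde g(\theta,s)\,m_{\theta\theta'}(ds)=\operatorname{Cov}_{Q_\theta}\big(g(\theta,\cdot),\psi_{\theta\theta'}\big).$$

Integrate against $b$, apply Cauchy-Schwarz with (5), and maximize over $b$. This gives

$$\int c(\theta,\theta')^2q(d\theta'|\theta)\le\frac\Lambda{2n}\operatorname{Var}_{Q_\theta}g(\theta,\cdot). \tag{6}$$

Let $|m|\ge\frac14$ be the mass of $m=m_{\theta\theta'}$. Then

$$|m|\,\big(\bar g(\theta)-\bar g(\theta')\big)=\int\big(g(\theta,s)-g(\theta',s)\big)dm-c(\theta,\theta')+c(\theta',\theta).$$

Squaring and applying Cauchy-Schwarz,

$$\big(\bar g(\theta)-\bar g(\theta')\big)^2\le12\int\big(g(\theta,s)-g(\theta',s)\big)^2dm+48c(\theta,\theta')^2+48c(\theta',\theta)^2 .$$

Integrate against $J/2$. Using (4), (6), the symmetry of $J$ and $J\le\pi\otimes q$, we get

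$$\mathcal E_{\rm MH}(\bar g)\le12\,\mathcal E_{\rm in}(g)+\frac{24\Lambda}n\|\tilde g\|^2. \tag{7}$$

**Step 3: resolvents.** For a bounded positive semidefinite operator $A$,

$$\langle f,(I-(I+A)^{-1})f\rangle=\min_g\big\{\|f-g\|^2+\langle g,Ag\rangle\big\}. \tag{8}$$

A geometric number of inner steps has operator $(I+T(I-K_{\rm in}))^{-1}$. The kernel $K$ is its compression to functions of $\theta$, so $K\succeq0$. For $f\in L^2(\pi)$ we have $\|f-g\|^2=\|f-\bar g\|^2+\|\tilde g\|^2$. By (8), (7) and $2T\Lambda\le n$,

$$\langle f,(I-K)f\rangle=\min_g\big\{\|f-\bar g\|^2+\|\tilde g\|^2+T\mathcal E_{\rm in}(g)\big\}\ge\min_{\bar g}\Big\{\|f-\bar g\|^2+\tfrac T{12}\mathcal E_{\rm MH}(\bar g)\Big\}.$$

A second use of (8) gives the operator inequality. The gap bound follows from the spectral theorem, and the cost bound from $\mathbf E[B]=3n/2$. ∎

## D Proof of Theorem 3(a) and (b)

Distances to sets are measured in $\varrho$, which is continuous because $\varrho\le CM$. We first note that

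$$\pi(A)\ge p\quad\Longrightarrow\quad\mathbf E_\pi\operatorname{dist}(\cdot,A)^2\le V/p. \tag{9}$$

Indeed, $\chi=\min\{\operatorname{dist}(\cdot,A),k\}$ is 1-Lipschitz and vanishes on $A$. So $(\mathbf E\chi)^2\le(1-p)\mathbf E\chi^2$, and $V\ge\operatorname{Var}\chi\ge p\,\mathbf E\chi^2$. Let $k\to\infty$.

**Lemma 8.** *If $\nu$ is a probability measure with $\nu\le H\pi$, then some coupling of $\nu$ and $\pi$ has $\mathbf E\varrho^2\le4HV$.*

*Proof.* By Kantorovich duality [19, Theorem 5.10], the minimal cost is attained and equals $\sup(\nu g-\pi f)$. The supremum is over bounded continuous $f,g$ with $g(x)-f(y)\le\varrho(x,y)^2$.

Fix such a pair. Let $m$ be a median of $f$ under $\pi$. Choose $t$ with $\pi(g>t)\le\frac1{2H}\le\pi(g\ge t)$. Let $d_1$ be the distance to $\{f\le m\}$, and $d_2$ the distance to $\{g\ge t\}$. Then $g\le m+d_1^2$ and $f\ge t-d_2^2$.

Since $\nu(g>t)\le\frac12$, inequality (9) gives

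$$\nu g\le t+\tfrac12(m-t)_++\nu(d_1^2)\le t+\tfrac12(m-t)_++2HV .$$

Since $\pi(f\ge m)\ge\frac12$, it also gives

$$\pi f\ge t+\tfrac12(m-t)_+-\pi(d_2^2)\ge t+\tfrac12(m-t)_+-2HV .$$

Subtracting proves the lemma. ∎

### D.1 Part (a)

Let $Y=s$ if $\theta\in\Omega$, and $Y=\theta$ otherwise. EchoMH with $T=\infty$ redraws $\theta$ given $Y$. Hence $\operatorname{Cov}(f(\theta),f(\theta'))=\operatorname{Var}\mathbf E[f\mid Y]$.

Assume $\|f\|_\infty\le1$, and let $\nu=(1+\frac12(f-\pi f))\pi$. Then $0\le\nu\le2\pi$. Write $\nu_Y$ and $\pi_Y$ for the two induced laws of $Y$. We have $d\nu_Y/d\pi_Y=1+x$, where $x=\frac12\mathbf E[f-\pi f\mid Y]\in[-1,1]$. On this interval $(\sqrt{1+x}-1)^2\ge x^2/6$, so

$$\operatorname{Var}\mathbf E[f\mid Y]\le24\,\mathrm H^2(\nu_Y,\pi_Y).$$

Couple $\nu$ and $\pi$ by Lemma 8 with $H=2$. The probability that either point lies outside $\Omega$ is at most $3\pi(\Omega^c)$. Convexity and Lemma 7 give $\mathrm H^2(\nu_Y,\pi_Y)\le 8V/(2n)+6\pi(\Omega^c)$. ∎

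### D.2 Part (b)

The proof bounds conductance through matchings across cuts, a notion used for fastest mixing chains in [20].

Choose $z$ with $\mathbf E_\pi M(\theta,z)\le D$. Set

$$R=24D,\qquad n=576V+48CD .$$

Then $n\ge2CR$ and $\pi(\Omega^c)\le\frac1{24}$. Let $G$ be EchoMH with these parameters and $T=\infty$. For a kernel $K$, write $\operatorname{flow}_K(A)=\int_AK(\theta,A^c)\,\pi(d\theta)$.

**Step 1: expansion outside a small set.** Call two points *adjacent* if both lie in $\Omega$ and their $\varrho$-distance is less than $\sqrt n$. Let $\mathcal N(A)$ consist of $A$ and all points adjacent to a point of $A$. This set is Borel when $A$ is, and $\mathcal N$ commutes with unions.

If $\pi(A)\ge\frac1{12}$, then $\pi(A\cap\Omega)\ge\frac1{24}$. By (9) and Markov's inequality,

$$\pi(\mathcal N(A))\ge1-\tfrac1{24}-24V/n\ge\tfrac{11}{12}. \tag{10}$$

Call a Borel set $Z$ *thin* if $\pi(Z)\le\frac7{12}$ and $\pi(\mathcal N(Z))\le\frac32\pi(Z)$. A thin set has $\pi(\mathcal N(Z))\le\frac78$. By (10), it has $\pi(Z)<\frac1{12}$.

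The empty set is thin, and so is any increasing countable union of thin sets. Starting from the empty set, repeatedly pass to a thin superset that achieves at least half of the supremal gain in mass. The union $Z$ is thin, and no thin superset of $Z$ has larger mass. Fix this $Z$. It does not depend on $P$.

Let $A_0$ be disjoint from $Z$, with $0<\pi(A_0)\le\frac12$. The set $Z\cup A_0$ has mass at most $\frac7{12}$ and is not thin. Therefore

$$\pi(\mathcal N(Z))+\pi(\mathcal N(A_0))>\tfrac32\big(\pi(Z)+\pi(A_0)\big).$$

Since $Z$ is thin,

$$\pi(\mathcal N(A_0))\ge\tfrac32\pi(A_0). \tag{11}$$

This also holds trivially when $\pi(A_0)=0$.

**Step 2: the flow of $G$.** Let $\pi(A)\le\frac12$, and let $E$ be the set of adjacent pairs in $A\times A^c$. We use Kellerer's measurable form of König's theorem [21]. It states that for Borel $E$,

$$\sup_\Gamma\Gamma(E)=\inf\big\{\pi(X)+\pi(X'):E\subset(X\times\Theta)\cup(\Theta\times X')\big\},$$

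where $\Gamma$ ranges over couplings of $\pi$ with itself and $X,X'$ over Borel sets.

Given such a cover, put $A_0=A\setminus(X\cup Z)$. Then $\mathcal N(A_0)\subset A\cup X'$. By (11),

$$\tfrac32\big(\pi(A)-\pi(X)-\pi(A\cap Z)\big)\le\pi(A)+\pi(X').$$

Rearranging shows that $\sup_\Gamma\Gamma(E)\ge\frac13\pi(A)-\pi(A\cap Z)$.

Let $p_A(s)=\int_{A\cap\Omega}Q_\theta(s)\,\pi(d\theta)$, and define $p_{A^c}$ likewise. For any coupling $\Gamma$, we have $p_A\ge\int_EQ_\theta\,d\Gamma$ and $p_{A^c}\ge\int_EQ_{\theta'}\,d\Gamma$. The function $(x,y)\mapsto xy/(x+y)$ is increasing, concave and homogeneous of degree one. Hence

$$\operatorname{flow}_G(A)=\int\frac{p_Ap_{A^c}}{p_A+p_{A^c}}\ \ge\ \int_E\Big(\int\frac{Q_\theta Q_{\theta'}}{Q_\theta+Q_{\theta'}}\Big)d\Gamma\ \ge\ \frac{\Gamma(E)}4 ,$$

where the last step is Lemma 7. We conclude that

$$\operatorname{flow}_G(A)\ge\tfrac1{12}\pi(A)-\tfrac14\pi(A\cap Z). \tag{12}$$

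**Step 3: connecting $Z$ to the rest.** Choose $h$ with $\mathbf 1_Z\le h\le1$ and $\pi h=\frac1{12}$. Let $\nu=12h\pi$. Lemma 8 gives a coupling $\Gamma_0$ of $(\nu,\pi)$ with $\int\varrho^2d\Gamma_0\le48V$. Put $J=\frac1{24}(\Gamma_0+\Gamma_0^\top)$.

The measure $J$ is symmetric, and its marginal $\frac12(h+\frac1{12})\pi$ is at most $\pi$. It therefore defines a $\pi$-reversible proposal, which stays put with the leftover probability. By the triangle inequality through $z$ for the second bound,

$$\int\varrho^2dJ\le4V,\qquad\int M\,dJ\le2D. \tag{13}$$

For a proposed pair $\theta\ne\theta'$, we use the TunaMH test of [1] with a batch size based on $\varrho$. Let $n'=\varrho(\theta,\theta')^2+CM(\theta,\theta')$, and define

$$\lambda'_x(u)=n'+\tfrac12\big(u(\theta)+u(\theta')\big)-u(x)\in[n'/2,\,3n'/2],\qquad x\in\{\theta,\theta'\}.$$

Let $Q'_x$ be the Poisson process with intensity $\lambda'_x\,dP$. Draw $s\sim Q'_\theta$ by thinning, which takes $3n'/2$ reads on average. With $U_*=-\log(d\pi/d\mu)$, accept with probability

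$$\min\Big\{1,\ e^{U_*(\theta')-U_*(\theta)}\prod_{u\in s}\frac{\lambda'_{\theta'}(u)}{\lambda'_\theta(u)}\Big\}.$$

Call this kernel $G'$.

For any $P$, let $r=d\pi_P/d\pi\propto e^{U_*-U}$. The Poisson density formula, as in (1), shows that the ratio above equals $r(\theta')Q'_{\theta'}(s)/(r(\theta)Q'_\theta(s))$. So the $\pi_P$-flow from $\theta$ to $\theta'$ is

$$J(d\theta,d\theta')\int\min\{r(\theta)Q'_\theta,\ r(\theta')Q'_{\theta'}\}.$$

This is symmetric, so $G'$ is exact and reversible.

On a problem in $\mathcal C$ we have $r=1$. The acceptance probability is then $\int\min\{Q'_\theta,Q'_{\theta'}\}$, which is at least $\frac14$ by Lemma 7. Since $\Gamma_0(A\times A^c)\ge\nu(A)-\pi(A)$,

$$\operatorname{flow}_{G'}(A)\ge\tfrac1{96}\big(\nu(A)-\pi(A)\big)\ge\tfrac18\pi(A\cap Z)-\tfrac1{96}\pi(A). \tag{14}$$

By (13), one step of $G'$ reads at most $6V+3CD$ points on average.

**Step 4: conclusion.** Let $K=\frac12I+\frac16G+\frac13G'$. It is exact, reversible and positive semidefinite. For $\pi(A)\le\frac12$, the terms in $\pi(A\cap Z)$ from (12) and (14) cancel, leaving

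$$\operatorname{flow}_K(A)\ge\Big(\frac1{72}-\frac1{288}\Big)\pi(A)=\frac{\pi(A)}{96}.$$

Cheeger's inequality [22] states that a reversible kernel with $\operatorname{flow}(A)\ge\phi\,\pi(A)$ whenever $\pi(A)\le\frac12$ has spectral gap at least $\phi^2/8$. So $K^t$ with $t=8\cdot96^2$ has norm at most $e^{-1}$ on mean-zero functions, and it decorrelates. Each of its $t$ steps reads $O(V+CD)$ points on average. ∎

## E Proofs of Propositions 4 and 5

**Proposition 4.** Let $G$ be the EchoMH kernel. Apply data processing, then joint convexity of KL along an optimal coupling, and then Lemma 7:

$$\mathrm{KL}(\nu G\|\pi)\le\mathrm{KL}\Big(\int Q_\theta\,d\nu\,\Big\|\int Q_\theta\,d\pi\Big)\le\frac{2\sigma^2}nW_2^2(\nu,\pi)\le\frac\alpha4W_2^2(\nu,\pi).$$

Since $W_2\le2R$, the first iteration gives $\mathrm{KL}\le\alpha R^2$. By the transport inequality, each later iteration at least halves it. ∎

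**Proposition 5.** Take $\mu=\pi$ and $u=\xi f$, where the sign $\xi$ has mean $\epsilon$. Use the two values $\epsilon=0$ and $\epsilon=1/(2\sqrt b)$. The posterior is proportional to $e^{-\epsilon f}\pi$. So the two posterior means of $f$ differ by

$$\delta=(1+o(1))\,\frac{v_f}{2\sqrt b}.$$

The KL divergence between the laws of one read is at most $\epsilon^2$. By Pinsker's inequality, the laws of $b$ reads are within total variation $1/\sqrt8<0.36$.

For any estimate, the squared distances to the two means sum to at least $\delta^2/2$. Integrating over the overlap of the two laws, the two mean squared errors sum to at least $0.64\,\delta^2/2$. One of them is therefore at least $0.16\,\delta^2$, which exceeds $v_f^2/(32b)$ for large $b$. ∎
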